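# Smoothness Exchange Rates: Measuring the Rate Function in Training Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masegosa and Ortega call one model smoother than another when its loss has a larger Cramér rate function, and they show that data augmentation increases smoothness. We determine how many training samples such an increase is worth. Take two finite lists of models with bounded losses. The joint rate function of the first is at least $\rho$ times that of the second if and only if its generalization gaps on $n$ samples are dominated in convex order by the gaps of the second on $\lceil\rho n\rceil$ samples, dilated by $1+O(1/n)$. The order $1/n$ is optimal, and no strictness or regularity assumption is needed. In particular, an inequality between the cumulant-generating functions of two bounded centred random vectors is equivalent to convex domination of their random walks with a bounded number of extra steps. We also characterize $\beta$-smoothness exactly, and we find how many independent samples data augmentation can produce. In the worst case over model classes, the multiplier is the reciprocal of a strong data processing constant.

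## 1. Introduction

The generalization gap of a model is the difference between its expected loss $L(\theta)$ and its training loss $\hat L(D,\theta)$. On $n$ independent samples, Chernoff's inequality gives

$$\mathbb P\big(L(\theta)-\hat L(D,\theta)\ge a\big)\le e^{-nI_\theta(a)},\tag{1}$$

where $I_\theta$ is the rate function of the loss. Masegosa and Ortega (2025) build a theory of interpolators on this function. They call a model *smoother* when its rate function is larger, and they explain regularization, invariance and data augmentation as ways of increasing it.

In (1), the sample size and the rate function enter only through their product. Doubling the rate function therefore improves the bound exactly as doubling the dataset does. It is not clear that it improves the gaps themselves in the same way. Two upper bounds do not compare the quantities they bound. Cramér's theorem makes (1) accurate only at a fixed threshold and up to a subexponential factor, whereas typical gaps have size $n^{-1/2}$. A learning algorithm also sees the gaps of all the models together, and (1) concerns one model at a time.

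> **Open Question 1.** Is a gain in smoothness as good as additional training data? If so, how much data is it worth?

### 1.1 Our Contribution

We compare vectors of gaps in the *convex order*, that is, under all convex criteria at once. These include the expected worst gap over a model class, with any regularizer, and all moments and exponential moments of the gaps.

Theorem 2 shows that multiplying the joint rate function by $\rho$ is equivalent to multiplying the sample size by $\rho$, up to a dilation of the gaps by $1+O(1/n)$. For $\rho=1$ this yields a statement about arbitrary bounded centred random vectors (Corollary 3):

$$\mathbb Ee^{\langle\lambda,X\rangle}\le\mathbb Ee^{\langle\lambda,Y\rangle}\ \ \forall\lambda\quad\Longleftrightarrow\quad\exists k\ \forall n:\ \ X_1+\dots+X_n\ \preceq\ Y_1+\dots+Y_{n+k}.$$

The earlier large-sample comparison theorems that we know concern other orders, and need strict inequalities or a slack proportional to $n$. Recent convex comparison theorems need a special reference law and lose a constant factor. Section 6 discusses both.

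Section 4 treats the one-sided notion of $\beta$-smoothness. Section 5 applies the results to data augmentation. All proofs are in the appendix.

## 2. Preliminaries

A *setup* consists of a distribution $\nu$ on a standard Borel space, a loss $\ell$, and models $\theta_1,\dots,\theta_d$.

**Assumption 1.** Each function $\ell(\cdot,\theta_j)$ is measurable and bounded.

The centred loss vector of a setup is

$$X=\big(L(\theta_j)-\ell(z,\theta_j)\big)_{j\le d},\qquad z\sim\nu .$$

For independent copies of $X$, write $S_n^X=X_1+\dots+X_n$ and $\bar X_n=S^X_n/n$. Thus $\bar X_n$ lists the generalization gaps on a dataset $D\sim\nu^n$. A second setup with $d$ models gives a vector $Y$. The two setups may differ in their models, their loss or their distribution. Define

$$J_X(\lambda)=\ln\mathbb Ee^{\langle\lambda,X\rangle},\qquad I_X(a)=\sup_{\lambda\in\mathbb R^d}\{\langle\lambda,a\rangle-J_X(\lambda)\}\in[0,\infty].$$

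For $d=1$ and $a\ge0$, $I_X(a)$ is the rate function in (1).

**Definition 1 (Exchange Rate).** The exchange rate of $X$ against $Y$ is

$$\rho^\star(X,Y)=\sup\{\rho\ge0:\ I_X\ge\rho I_Y\text{ on }\mathbb R^d\},$$

with the convention $0\cdot\infty=0$.

By Legendre duality, for $\rho>0$,

$$I_X\ge\rho I_Y\quad\Longleftrightarrow\quad J_X(\lambda)\le\rho\,J_Y(\lambda/\rho)\ \ \forall\lambda.\tag{2}$$

The condition can therefore be checked on one linear combination of the losses at a time.

We write $X\preceq Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for every convex $\phi:\mathbb R^d\to\mathbb R$. This order is preserved by adding an independent vector to both sides. For integrable vectors, it holds if and only if some coupling satisfies $\mathbb E[Y\mid X]=X$ (Strassen, 1965).

## 3. The Rate Function Prices Smoothness in Samples

### 3.1 Smoothness and Sample Size Are Interchangeable

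The following result answers Open Question 1.

**Theorem 2.** *Let $X,Y$ be bounded centred random vectors in $\mathbb R^d$, and let $\rho>0$. The following are equivalent.*

*(i) $I_X\ge\rho I_Y$.*

*(ii) There is $C<\infty$ such that, for every $n\ge1$,*

$$\bar X_n\ \preceq\ \Big(1+\frac Cn\Big)\,\bar Y_{\lceil\rho n\rceil}.$$

*(iii) Along some sequence $n\to\infty$, there are $\tau_n\to1$ and $m_n/n\to\rho$ with $\bar X_n\preceq\tau_n\bar Y_{m_n}$.*

The rate functions may touch anywhere, and the laws may be lattice or degenerate. The constant depends on the two laws and on $\rho$, but not on $n$ or on the convex test function. Moreover, (iii)$\Rightarrow$(ii) says that any vanishing dilation can be improved to one of order $1/n$.

**Corollary 3.** *For bounded centred vectors, $J_X\le J_Y$ if and only if there is an integer $k\ge0$ such that $S_n^X\preceq S^Y_{n+k}$ for every $n\ge1$.*

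Neither error term can be dropped.

**Proposition 4.** *There are real $X,Y$ with $J_X\le J_Y$ such that, for odd $n$, $\bar X_n\preceq\tau\bar Y_n$ with $\tau>0$ forces $\tau\ge1+\frac3{8n}-O(n^{-2})$. The integer $k$ in Corollary 3 cannot be chosen independently of the laws, even for $d=1$.*

> The setup $X$ with $n$ samples is as good as the setup $Y$ with $\rho^\star n$ samples under every convex criterion, up to a dilation $1+O(1/n)$. No larger multiplier has this property.

### 3.2 Consequences for Learning Algorithms

Taking $\phi(a)=\max_j(a_j-r_j)$ in Theorem 2 compares the expected worst gaps under any regularizer $r$. The comparison also holds for individual algorithms.

**Corollary 5.** *Suppose $I_X\ge\rho I_Y$, and put $m=\lceil\rho n\rceil$. A dataset $D$ of size $n$ from the first setup and a dataset $D'$ of size $m$ from the second can be coupled so that*

$$\bar X_n=(1+C/n)\,\mathbb E[\bar Y_m\mid D].$$

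*Hence, for every algorithm $\mathcal A$ selecting a model index from $D$, there is a randomized algorithm $\mathcal A'$ selecting one from $D'$ with the same output distribution and*

$$\mathbb E\big[(\bar X_n)_{\mathcal A(D)}\big]=(1+C/n)\,\mathbb E\big[(\bar Y_m)_{\mathcal A'(D')}\big].$$

Any overfitting that is possible in the smoother setup can thus be reproduced in the other one, although the latter has $\rho$ times as many samples.

### 3.3 Why the Error Is So Small

The main difficulty in Theorem 2 arises when the inequality between the rate functions is tight to second order in some directions and strict in others. The central limit theorem then leaves no margin, and the two approximating densities are not pointwise ordered.

We write $I_X-\rho I_Y$ near zero as a sum of squares plus a nonnegative quartic remainder. Each square generates a martingale diffusion, which increases convex expectations. The remainder only adds mass. Conservation of mass and mean then forces the leftover relative error at a gap $a$ to be $O(|a|^2+1/n)$. A dilation by $1+O(1/n)$ absorbs an error of this size.

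## 4. Smoother Models Have Smaller Excess Gaps

Masegosa and Ortega call $\theta$ *$\beta$-smoother* than $\theta'$ when $I_\theta\ge I_{\theta'}$ on $(0,\beta]$. This notion concerns only overfitting, and only up to a given size.

> **Open Question 2.** Which finite-sample property does $\beta$-smoothness express?

**Theorem 6.** *Let $X,Y$ be bounded, centred, non-constant real variables, and let $\beta,\rho\in(0,\infty)$. Then $I_X\ge\rho I_Y$ on $(0,\beta]$ if and only if there is $C$ such that*

$$\mathbb E(\bar X_n-t)_+\le\mathbb E\big((1+C/n)\bar Y_{\lceil\rho n\rceil}-t\big)_+\qquad\text{for all }n\ge1,\ t\in[0,\beta].$$

The threshold may depend on $n$, so one inequality covers typical, moderate and large deviations. The case $\rho=1$ answers the question.

> A model is $\beta$-smoother exactly when its expected gap in excess of each tolerance $t\in[0,\beta]$ is smaller at every sample size, up to a dilation $1+O(1/n)$.

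## 5. Data Augmentation

We use the transformed-input model of Masegosa and Ortega (2025, Section 7). A clean example $(x_0,y)\sim\nu_0$ is observed as $(g(x_0),y)\sim\nu_T$, where $g\sim h$ is independent. The augmented loss is $\ell_G(x_0,y,\theta)=\mathbb E_{g\sim h}\,\ell(g(x_0),y,\theta)$.

Let $Y$ be the centred vector of $\ell$ under $\nu_T$, and $X$ that of $\ell_G$ under $\nu_0$. The expected losses agree, and $X=\mathbb E[Y\mid x_0,y]$. Jensen's inequality gives $\rho^\star(X,Y)\ge1$, which is the joint form of their augmentation theorem. When $h$ is uniform on a group, they also show that the augmented training loss can be computed from the observed data.

> **Open Question 3.** Augmentation is often said to enlarge the dataset. How many independent samples does it produce?

**Corollary 7.** *If $0<\rho\le\rho^\star(X,Y)$ and $\rho<\infty$, there is a randomized map from $D_0\sim\nu_0^n$ to a dataset $D'$ of $\lceil\rho n\rceil$ exactly i.i.d. samples from $\nu_T$ such that, for all the models,*

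$$L(\theta)-\hat L^{\ell_G}(D_0,\theta)=(1+C/n)\,\mathbb E\big[L(\theta)-\hat L^{\ell}(D',\theta)\ \big|\ D_0\big].$$

*If $\rho>\rho^\star(X,Y)$, no such maps exist for large $n$, even with $1+o(1)$ in place of $1+C/n$.*

The reduction in variance can overstate this multiplier by any factor. Suppose that a fraction $p\in(0,1)$ of the examples has loss $0$ under every transformation. On each other example, let the loss be $1$ or $3$ with equal probability. Augmentation divides the variance by $1+1/(4p)$. However, both rate functions equal $\ln(1/p)$ at $a=L(\theta)$, so $\rho^\star=1$.

The multiplier that is guaranteed for every model class is a familiar quantity. Let $T$ be the Markov kernel from clean to observed examples. Its strong data processing constant is

$$\eta=\sup_{Q:\ 0<\mathrm{KL}(Q\|\nu_0)<\infty}\frac{\mathrm{KL}(QT\,\|\,\nu_T)}{\mathrm{KL}(Q\,\|\,\nu_0)}.$$

**Proposition 8.** *The infimum of $\rho^\star(X,Y)$ over all finite classes of bounded losses is $1/\eta$.*

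A loss that depends only on the label gains nothing from augmentation. For labelled data, the proposition is therefore informative when applied to each class-conditional law.

For example, take uniform binary inputs whose bits are flipped independently with probability $\alpha$, and put $\gamma=1-2\alpha>0$. Then $\eta=\gamma^2$ (Ahlswede and Gács, 1976). Thus $n$ augmented samples are worth $n/\gamma^2$ independent ones for every finite model class.

Reaching this rate requires processing examples jointly. Expanding a single sign $x_0$ into $j$ independent signs $Y_i$ with $\mathbb E[\bar Y_j\mid x_0]=\gamma x_0$ requires $\gamma\le\mathbb E|\bar Y_j|\sim\sqrt{2/(\pi j)}$. As $\gamma\to0$, this achieves at most a fraction $2/\pi+o(1)$ of the rate.

> Augmentation multiplies the sample size by the smallest ratio of the two rate functions. This can be far below the ratio of the variances.

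## 6. Related Work

Ratios of exponential rates have long been read as relative efficiencies for a fixed test or threshold (Chernoff, 1952; Bahadur, 1967). Theorem 2 makes this reading simultaneous over all convex criteria and all sample sizes. For data augmentation, Chen, Dobriban and Lee (2020) and Lyle et al. (2020) use Jensen's inequality to compare augmented and plain estimators at the same sample size.

The closest results compare i.i.d. sums through their moment-generating functions. Aubrun and Nechita (2009) do so for first-order stochastic dominance on the line. Fritz (2020) extends this to ordered abelian groups, and Mu et al. (2024) apply such comparisons to additive statistics. Mu et al. (2021) treat the Blackwell order on repeated binary experiments and introduce an exchange rate between experiments, which is the model for our formulation. These comparisons need strict inequalities or a slack linear in $n$. First-order dominance also cannot compare two different centred laws.

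In the convex order, van Handel (2025), building on work of Talagrand and of J. Liu, dominates every sub-Gaussian vector by a constant multiple of a Gaussian. Davis and Power (2026) find the sharp constant on the line. A recent preprint (arXiv:2612.36381) obtains comparisons up to constants for Rademacher series. The constants in van Handel's theorem are dimension-free, and ours are not. On the other hand, we allow any bounded reference law and obtain an exact equivalence. Linear projections do not determine the multivariate convex order (see Guéant, 2026). Corollary 3 shows that for random walks they do, up to boundedly many steps.

Our proofs use the saddlepoint density of Daniels (1954) and the smoothing method of Esseen (1966). The lower bound in Lemma A.2 is of the type introduced by Beck (1983). The duality in Proposition 8 is classical and goes back to Ahlswede and Gács (1976).

## 7. Conclusions and Limitations

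An inequality between rate functions is equivalent to a comparison of the generalization gaps themselves, at every sample size and with an error of optimal order. This gives smoothness a value in training samples and determines how much independent data augmentation supplies.

### 7.1 Discussion of Limitations

We assume bounded losses and finitely many models. The constant $C$ is not explicit, and it depends on the joint laws and hence on the number of models. The results need not be informative when $n$ is small relative to the complexity of the class. The couplings depend on the data distribution, and we give no efficient way to sample from them.

## Appendix A. Theorems and Proofs

Let $\mathcal K$ be the set of convex functions $\phi\ge0$ with $\phi(0)=0$. Subtracting a supporting affine function shows that it suffices to test $\preceq$ between centred vectors on $\mathcal K$. For $\phi\in\mathcal K$ and $\tau\ge1$, we have $\phi(\tau a)\ge\tau\phi(a)$. Put

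$$\phi_K(a)=\phi\big((1+K/n)a\big),\qquad\varepsilon(a)=(|a|^2+1/n)^{1/2}.$$

For a function $I$ on a Euclidean space of dimension $d$, put

$$\pi[I]=n^{d/2}e^{-nI},\qquad q[I]=(2\pi)^{-d/2}(\det\nabla^2I)^{1/2}\,\pi[I].$$

A *cutoff* is a smooth, compactly supported function with values in $[0,1]$ that equals $1$ near $0$. Constants $c,C,K$ may change between occurrences and never depend on $n$ or $\phi$. Unless stated otherwise, $\phi\in\mathcal K$ and $n$ exceeds a threshold independent of $\phi$.

In Sections A.1–A.3, $W$ is a centred vector in $\mathbb R^d$ with $|W|\le R$ and invertible covariance. We write $S_n$, $\bar W$, $J$ and $I$ for its sum, sample mean, cumulant-generating function and rate function. We also put $\pi=\pi[I]$ and

$$\mathcal E(\phi)=\mathbb E\big[\phi(\bar W)\,\varepsilon(\bar W)^2\big].$$

### A.1 What a Small Dilation Absorbs

**Lemma A.1.**

*(a) Every bounded centred vector $Z$ satisfies $Z\preceq KW$ and $Z\preceq S_k$ for all large $K$ and $k$.*

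*(b) For all $n\ge1$, $S_{n+k}\preceq(1+k/n)S_n$. For each $K\ge0$ there is $k$ such that $(1+K/n)S_n\preceq S_{n+k}$ for all $n\ge1$.*

*(c) For each $A$ there is $K$ such that $\mathbb E\phi(\bar W)+A\,\mathcal E(\phi)\le\mathbb E\phi_K(\bar W)$.*

*Proof.* (a) Let $V$ be centred and let $f(V)$ be a bounded centred vector. Suppose that $M=\mathbb E[Vf(V)^\top]$ is invertible and that $|\langle M^{-1}z,f(V)\rangle|\le1$ on the support of $Z$. Then

$$\big(1+\langle M^{-1}z,f(v)\rangle\big)\,\mathbb P_V(dv)$$

is a probability measure with mean $z$, and its average over $z\sim Z$ is $\mathbb P_V$. Hence $Z\preceq V$.

For $V=KW$, take $f(V)=W$. For $V=S_k$, take $f(V)$ to be the centred version of $S_k/(\sqrt k+|S_k|)$. By the central limit theorem, $M/\sqrt k$ then converges to a positive definite matrix. In both cases $f$ is uniformly bounded and $M^{-1}\to0$.

(b) The first claim follows from $S_{n+k}=\mathbb E[(1+k/n)S_n\mid S_{n+k}]$. For the second, write $(1+K/n)S_n=\mathbb E[S_{n-1}+(K+1)W_n\mid S_n]$ and apply (a) to $(K+1)W_n$.

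(c) Reweight the sample by the probability density $1+\langle W_1,W_2\rangle/R^2$. Under the new law, $W_1+W_2$ is bounded, centred and independent of the other summands. Put $G(t)=\mathbb E\phi_t(\bar W)$. By (a) and (b), there is a fixed $k\ge1$ with

$$\mathbb E\big[\phi(\bar W)\big(1+\langle W_1,W_2\rangle/R^2\big)\big]\le\mathbb E\phi(S_{n+k}/n)\le G(k).$$

By symmetry, we may replace $\langle W_1,W_2\rangle$ by its average over all pairs of distinct indices. This average is at least $|\bar W|^2-R^2/(n-1)$. Therefore

$$G(k)-G(0)\ge R^{-2}\,\mathbb E\big[\phi(\bar W)|\bar W|^2\big]-G(0)/(n-1).$$

Also $G(k)-G(0)\ge G(0)/n$. Together these give $\mathcal E(\phi)\le C(G(k)-G(0))$. Since $G$ is convex, $t(G(k)-G(0))\le G(tk)-G(0)$ for $t\ge1$, which proves (c). ∎

### A.2 Local Probabilities and Large Gaps

**Lemma A.2.** *Let $S$ be a sum of $n$ i.i.d. centred vectors of norm at most $2R$ and covariance $\Sigma$. There are $c,C,R_1>0$, depending only on $d$ and $R$, such that*

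$$\mathbb P(|S|\le R_1)\ge c\,n^{-d/2},\qquad\sup_x\mathbb P(|S-x|\le1)\le C\,n^{-d/2}(\det\Sigma)^{-1/2}.$$

*Proof.* Fix an even Schwartz probability density $k$ whose Fourier transform $\hat k$ is nonnegative and supported in the unit ball. One can take $\hat k$ to be the normalized self-convolution of an even nonnegative bump. Put $k_t(x)=t^dk(tx)$ and $\Sigma[\omega]=\omega^\top\Sigma\omega$.

Let $\varphi$ be the characteristic function of a summand. For $|\omega|\le t$ with $t$ small, $\ln\varphi(\omega)=-\frac12\Sigma[\omega](1+O(t))$. Hence

$$|\varphi(\omega)^n-e^{-n\Sigma[\omega]/2}|\le Ct\,e^{-n\Sigma[\omega]/4}.$$

Let $G=(2\pi)^{-d}\int\hat k_t\,e^{-n\Sigma[\omega]/2}\,d\omega$. Choose $c_0\le1/2$ with $\hat k\ge1/2$ on $B(0,c_0)$. Rescaling $\omega$ by $c_0$ gives $\int_{|\omega|\le t}e^{-n\Sigma[\omega]/4}\,d\omega\le C_d\,G$.

Now fix $t$ small enough. By Fourier inversion, $p(x)=\mathbb Ek_t(x-S)$ satisfies $p(0)\ge G/2$ and $\sup p\le2G$. Since $k_t$ is bounded below near $0$, it follows that $\sup_x\mathbb P(|S-x|\le1)\le CG$. Since $k_t$ decays rapidly, $\mathbb E[k_t(S);|S|>R_1]\le G/4$ for large $R_1$. Thus $\mathbb P(|S|\le R_1)\ge cG$. Finally, $cn^{-d/2}\le G\le Cn^{-d/2}(\det\Sigma)^{-1/2}$. ∎

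Let $\Omega$ be the interior of the convex hull of the support of $W$. The map $\nabla J:\mathbb R^d\to\Omega$ is a diffeomorphism with inverse $\lambda(b)=\nabla I(b)$, and $I=\infty$ outside $\bar\Omega$ (Barndorff-Nielsen, 1978, Chapter 9). The exponentially tilted law $\mathbb P_\lambda$ of one summand has density at least $e^{-2R|\lambda|}$. Hence, as quadratic forms,

$$c\,e^{-2R|\lambda|}\le\nabla^2J(\lambda)\le R^2.\tag{3}$$

For $b\in\Omega$ and $\lambda=\lambda(b)$, the tilted summands have mean $b$, and

$$\mathbb Ef(\bar W)=e^{-nI(b)}\,\mathbb E_\lambda\big[f(\bar W)\,e^{-n\langle\lambda,\bar W-b\rangle}\big].\tag{4}$$

Put $s(b)=\langle\lambda(b),b\rangle$, which increases along rays from $0$. For each $\delta>0$,

$$c\,(1+|\lambda(b)|)\le s(b)\le R\,|\lambda(b)|\qquad(b\in\Omega,\ |b|\ge\delta/2).\tag{5}$$

Indeed, $|\lambda(b)|\ge|b|/R^2$ by (3), $s(b)\ge J(\lambda(b))$, and $J(\lambda)/|\lambda|$ is positive and increases along rays.

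**Lemma A.3.** *Let $\delta>0$, and let $U$ be a ball with $\bar U\subset\Omega$. Then*

*(a) $\mathbb E[\phi(\bar W);|\bar W|\ge\delta]\le C\int_{|b|\ge\delta/2}\phi_K\,\pi$;*

*(b) $\int_{|a|\ge\delta}\phi\,\pi\le C\,\mathcal E(\phi_K)$;*

*(c) $\int_U\phi\,\varepsilon^2\pi\le C\,\mathcal E(\phi)$.*

*Proof.* Put $\tau=1+K/n$, with $K$ large. Since $0\in\Omega$, the ball $B(a/\tau,cK/n)$ lies in $\Omega$ for every $a\in\bar\Omega$.

(a) By Jensen's inequality, $\phi(a)\le Cn^d\int_{B(a/\tau,1/n)}\phi(\tau b)\,db$. The left side of (a) is therefore at most

$$Cn^d\int_{b\in\Omega,\ |b|\ge\delta/2}\phi(\tau b)\,\mathbb P(|\bar W-\tau b|\le2/n)\,db.$$

By (3), (4) and Lemma A.2, the probability is at most $Ce^{(Rd+2)|\lambda(b)|-Ks(b)}n^{-d}\pi(b)$. By (5), the exponential is at most $1$ when $K$ is large.

(b) Fix $a\in\Omega$ with $|a|\ge\delta$. For $\sigma\in\{\pm1\}^d$, put $b_\sigma=a/\tau+2R_1\sigma/n$ and $B_\sigma=B(b_\sigma,R_1/n)$. Any choice of one point from each $B_\sigma$ has $a/\tau$ in its convex hull, because there is one point in each orthant around $a/\tau$. Hence

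$$\phi(a)\le\sum_\sigma\inf_{B_\sigma}\phi_K.$$

By (4) and Lemma A.2, $\mathbb P(\bar W\in B_\sigma)\ge ce^{-R_1|\lambda(b_\sigma)|}n^{-d}\pi(b_\sigma)$. By convexity,

$$nI(a)\ge nI(b_\sigma)+Ks(b_\sigma)-4R_1\sqrt d\,|\lambda(b_\sigma)|.$$

For large $K$, (5) now gives $\mathbb P(\bar W\in B_\sigma)\ge cn^{-d}\pi(a)$. Thus

$$\phi(a)\pi(a)\le Cn^d\,\mathbb E\big[\phi_K(\bar W);\ |\bar W-a/\tau|\le C/n\big].$$

On this event $\varepsilon(\bar W)\ge\delta/2$. Integrating over $a$ proves (b).

(c) Repeat (b) with $\tau=1$. Here $\lambda$ is bounded, and $\varepsilon$ is comparable at points at distance $O(1/n)$. ∎

The next lemma is needed when the smoother vector lies in a proper subspace.

**Lemma A.4.** *For a subspace $E$ of dimension $e\ge1$ and $\delta>0$,*

$$\int_{E\cap\{|b|\ge\delta\}}\phi\;n^{e/2}e^{-nI}\le C\int_{|a|\ge\delta/4}\phi_K\,\pi .$$

*Proof.* Assume $e<d$, since otherwise there is nothing to prove. Put $\tau=1+K/n$ and substitute $\tau b$ for $b$. As $nI(\tau b)\ge nI(b)+Ks(b)$, the left side is at most

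$$C\int_{E\cap\Omega\cap\{|b|\ge\delta/2\}}\phi_K(b)\,e^{-Ks(b)}\,n^{e/2}e^{-nI(b)}\,db.\tag{6}$$

For such $b$, and for $z\in E^\perp$ with $|z|\le n^{-1/2}e^{-\kappa s(b)}$, define

$$\Psi(b,z)=f(b,z)\,b+z,\qquad f(b,z)=1-\langle\lambda(b),z\rangle/s(b).$$

The displacement $\Psi-b$ is linear in $z$ and orthogonal to $\lambda(b)$. By (5), its norm is at most $C|z|$.

By (3) and (5), $\|\nabla^2I\|\le Ce^{Cs(b)}$ as long as $\lambda$ stays within distance $1$ of $\lambda(b)$. This bound therefore holds on a ball of radius $ce^{-Cs(b)}$ around $b$. Taking $\kappa$ large, we obtain

$$nI(\Psi)\le nI(b)+C,\qquad|f-1|+|\langle b,\nabla_bf\rangle|\le1/2,\qquad|\Psi|\ge\delta/4.$$

The Jacobian of $\Psi$ is $f^{e-1}(f+\langle b,\nabla_bf\rangle)\ge2^{-e}$. For fixed $z$, the admissible $b$ on each ray form an interval, because $s$ increases along rays. The map $b\mapsto fb$ is strictly increasing on that interval. Hence $\Psi$ is injective.

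Jensen's inequality gives

$$\phi_K(b)\le Cn^{(d-e)/2}e^{\kappa(d-e)s(b)}\int\phi_K(\Psi(b,z))\,dz.$$

Insert this in (6), take $K=\kappa d$, and change variables. ∎

### A.3 Small Gaps

The saddlepoint density need not approximate a lattice law pointwise. Against convex functions, however, it has the accuracy we need.

**Lemma A.5.** *Let $U$ be an open ball centred at $0$ with $\bar U\subset\Omega$, and let $\chi$ be a cutoff supported in $U$. Then*

$$\Big|\,\mathbb E(\chi\phi)(\bar W)-\int\chi\phi\,q[I]\,\Big|\le C\int_U\phi\,\varepsilon^2\pi .$$

*Proof.* **Localization.** Put $r(a)=1/(n\varepsilon(a))\le n^{-1/2}$. Since $|\nabla I(a)|\le C|a|$ on $U$, the functions $\varepsilon$, $r$ and $\pi$ vary by bounded factors on each ball $B(a,8r(a))$ with $a\in\operatorname{supp}\chi$. A Whitney partition of unity gives $\chi=\sum_j\chi_j$ with these properties:

- $\chi_j$ is supported in $B(a_j,r_j)$, where $a_j\in\operatorname{supp}\chi$ and $r_j=r(a_j)$;
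- $|\nabla^i\chi_j|\le Cr_j^{-i}$ for $i\le2$;
- the balls $B(a_j,8r_j)$ lie in $U$ and have bounded overlap.

Fix $j$. Put $T=nr_j=1/\varepsilon(a_j)\in[c,\sqrt n]$ and $M=\sup_{B(a_j,4r_j)}\phi$. Jensen's inequality gives $M\le Cr_j^{-d}\int_{B(a_j,8r_j)}\phi$. It therefore suffices to prove

$$\Big|\,\mathbb E(\chi_j\phi)(\bar W)-\int\chi_j\phi\,q[I]\,\Big|\le Ce^{-nI(a_j)}\,MT^{d-2}n^{-d/2}.\tag{7}$$

Put $\lambda=\lambda(a_j)$ and $S=n(\bar W-a_j)$. By (4), the expectation in (7) equals $e^{-nI(a_j)}\mathbb E_\lambda g(S)$, where

$$g=w\psi,\qquad\psi(x)=\phi(a_j+x/n),\qquad w(x)=\chi_j(a_j+x/n)\,e^{-\langle\lambda,x\rangle}.$$

Since $|\lambda|T\le C$, the function $w$ is supported in $B(0,T)$ and satisfies $|\nabla^iw|\le CT^{-i}$ for $i\le2$.

**Smoothing.** Write $D_zg(x)=g(x+z)+g(x-z)-2g(x)$ and $h=|z|+\sqrt d$. Summing over the cubes $Q$ of the unit grid, we claim that

$$\sum_Q\sup_Q|D_zg|\le CMh^2T^{d-2}.\tag{8}$$

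If $h>T/2$, this follows from the trivial bound $CMT^d$. Suppose $h\le T/2$. Only cubes inside $B(0,2T)$ contribute, and $\psi$ is $CM/T$-Lipschitz on that ball. Hence $D_zg=wD_z\psi+O(Mh^2/T^2)$.

Let $\mathsf A$ denote averaging over balls of radius $2h$. Let $l$ be a supporting affine function of $\psi$ at $x$. The nonnegative convex function $\psi-l$ has average $(\mathsf A\psi-\psi)(x)$ on $B(x,2h)$. By Jensen's inequality, it is at most $2^d$ times this value on $B(x,h)$. Applying this to every $x\in Q$ gives

$$0\le\sup_QD_z\psi\le2^{d+1}\int_Q(\mathsf A\psi-\psi).$$

Take a cutoff $\zeta$ that equals $1$ on $B(0,2T)$, is supported in $B(0,3T)$, and has $|\nabla^2\zeta|\le CT^{-2}$. Then

$$\int\zeta\,(\mathsf A\psi-\psi)=\int\psi\,(\mathsf A\zeta-\zeta)\le CMh^2T^{d-2},$$

which proves (8).

Let $Z$ be independent, with the density $k_t$ from Lemma A.2. By the symmetry of $Z$, (8) and Lemma A.2,

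$$|\mathbb E_\lambda g(S+Z)-\mathbb E_\lambda g(S)|\le CMT^{d-2}n^{-d/2}.\tag{9}$$

**Expansion.** Let $\Sigma=\nabla^2J(\lambda)$ and $\kappa=\nabla^3J(\lambda)$. On $|\omega|\le t$, the characteristic function of $S+Z$ equals

$$e^{-n\Sigma[\omega]/2}\Big(1+\frac{i^3n}6\kappa[\omega,\omega,\omega]\Big)+O\Big((|\omega|^2+n|\omega|^4+n^2|\omega|^6)\,e^{-cn|\omega|^2}\Big),$$

and it vanishes elsewhere. Let $\gamma$ be the $N(0,n\Sigma)$ density, and put $u=\Sigma^{-1}x/n$. By Fourier inversion, $S+Z$ has density

$$\gamma(x)\Big(1+\frac n6\kappa[u,u,u]-\frac12\operatorname{tr}\big(\Sigma^{-1}\kappa[u,\cdot,\cdot]\big)\Big)+O(n^{-d/2-1}).\tag{10}$$

We have $\nabla^2I(a_j)=\Sigma^{-1}$ and $\nabla^3I(a_j)[v,v,v]=-\kappa[\Sigma^{-1}v,\Sigma^{-1}v,\Sigma^{-1}v]$. Taylor's formula then shows that, for $|x|\le\sqrt n$,

$$n^{-d}\,q[I](a_j+x/n)\,e^{nI(a_j)+\langle\lambda,x\rangle}$$

also has the expansion (10). All the estimates are uniform in $j$. Integrating against $g$ leaves an error $CMT^dn^{-d/2-1}$. Since $1/n\le T^{-2}$, this and (9) prove (7). ∎

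### A.4 Comparing Two Saddlepoint Densities

Call a function $I$ *regular* if it is smooth near $0$, with $I(0)=0$, $\nabla I(0)=0$ and $H=\nabla^2I(0)$ positive definite. For smooth $f$ supported in a small ball around $0$,

$$\int f\,q[I]\to f(0),\qquad n\int a\,f(a)\,q[I](a)\,da\to H^{-1}\nabla f(0).\tag{11}$$

The first limit is Laplace's method. For the second, integration by parts gives

$$n\int f\,\nabla I\,q[I]\to\nabla f(0)+\tfrac12f(0)\,\nabla\ln\det\nabla^2I(0).$$

Now insert $\nabla I(a)=Ha+\frac12\nabla^3I(0)[a,a,\cdot]+O(|a|^3)$. The quadratic term contributes exactly the second summand on the right, and the remainder contributes $o(1)$. Both limits are uniform over smooth compact families of $I$ and $f$.

**Lemma A.6.** *Let $I_1$ be regular on $\mathbb R^d$. Let $I_E$ be regular on a nonzero subspace $E$, with $I_E\ge I_1$ near $0$ in $E$. There are arbitrarily small centred open balls $U_E\subset E$ and $U\subset\mathbb R^d$, and cutoffs $\chi_E$ and $\chi$ supported in them, such that*

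$$\int_E\chi_E\,\phi\,q[I_E]\le\int\chi\,\phi\,q[I_1]+C\mathcal R,\qquad\int_{U_E}\phi\,\varepsilon^2\pi[I_E]\le C\mathcal R,$$

*where $\mathcal R=\int_U\phi\,\varepsilon^2\pi[I_1]$.*

*Proof.* **Step 1: $E=\mathbb R^d$.** Write $I_0=I_E$. We prove the claim for every sufficiently small $U=U_E$ and every cutoff $\chi=\chi_E$ supported in it. The second inequality is immediate.

Put $F=I_0-I_1\ge0$. The splitting lemma (Arnold et al., 1985, Section 11) states that near a critical point with value $0$, there are smooth coordinates $(w,v)$ centred at that point in which

$$F=\sum_j\pm w_j^2+r(v),$$

where the second-order Taylor polynomial of $r$ vanishes. Since $F\ge0$, all the signs are positive and $r\ge0$. The cubic term of $r$ must then vanish too. Thus

$$F=\sum_jw_j^2+r,\qquad w_j(0)=0,\qquad0\le r\le C|a|^4 .$$

For $t\in[0,1]$, put $I_t=(1-t)I_0+tI_1$ and $q_t=q[I_t]$. We have $\nabla I_t(a)=H_t(a)a$, where $H_t(a)=\int_0^1\nabla^2I_t(ua)\,du$ is positive definite. Therefore

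$$w_j=\langle v_{j,t},\nabla I_t\rangle,\qquad v_{j,t}(a)=H_t(a)^{-1}\int_0^1\nabla w_j(ua)\,du .$$

The matrix $B_t=\sum_jv_{j,t}v_{j,t}^\top$ is smooth and positive semidefinite, and $\langle\nabla I_t,B_t\nabla I_t\rangle=F-r$. Differentiating and collecting powers of $n$ gives

$$\chi\,\partial_tq_t=\frac1n\sum_{i,k}\partial_i\partial_k\big(\chi\,(B_t)_{ik}\,q_t\big)+q_t\Big(n\chi r+h_t+\frac{g_t}n\Big).\tag{12}$$

Here $h_t$ and $g_t$ are smooth in $(t,a)$, supported in $\operatorname{supp}\chi$, and independent of $n$.

Integrate (12) against $1$ and against $na$, and then over any interval of values of $t$. The second-derivative term vanishes. By (11), the left side tends to $0$ in both cases. The terms containing $r$ are $O(n^{-1})$ and $O(n^{-1/2})$ respectively, and the terms containing $g_t$ tend to $0$. Applying (11) to $h_t$, we find that $h_t(0)$ and $H_t(0)^{-1}\nabla h_t(0)$ integrate to zero over every interval. They therefore vanish, and $|h_t(a)|\le C|a|^2$.

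Now integrate (12) against $\phi$. The second-derivative term is nonnegative, because the distributional Hessian of $\phi$ is positive semidefinite. The term containing $r$ is also nonnegative. Since $I_t\ge I_1$,

$$\frac d{dt}\int\chi\phi\,q_t\ge-C\int_U\phi\,\varepsilon^2q_t\ge-C\mathcal R .$$

Integrating over $t$ completes this step.

**Step 2: $E$ is a proper subspace.** Let $P$ be the orthogonal projection onto $E$. For $x\in E$ near $0$, write $\nabla I_1(x)=H(x)x$ as above. For $z\in E^\perp$, put

$$\Psi(x,z)=x+z-\big(PH(x)|_E\big)^{-1}PH(x)z .$$

This is a local diffeomorphism at $0$. The displacement $\Psi(x,z)-x$ is linear in $z$ and orthogonal to $\nabla I_1(x)$. Hence, for a large constant $A$,

$$I_1(\Psi(x,z))\le I_E(x)+\tfrac A2|z|^2=:I_0(\Psi(x,z)).\tag{13}$$

This defines a regular function $I_0\ge I_1$ on a neighbourhood of $0$ in $\mathbb R^d$.

Choose $U$ small enough for Step 1. Choose centred balls $U_E\subset E$ and $U'\subset E^\perp$ with $\Psi(U_E\times U')\subset U$. Take a cutoff $\chi_E$ in $U_E$ and an even cutoff $\chi'$ in $U'$, and define $\chi(\Psi(x,z))=\chi_E(x)\chi'(z)$.

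Let $\gamma$ be the centred Gaussian density on $E^\perp$ with variance $1/(An)$ in each direction. The image of $q[I_E](x)\gamma(z)$ under $\Psi$ has density $f\,q[I_0]$, with $f$ smooth and independent of $n$. By (11) on $E$ and the symmetry in $z$, the density $\chi fq[I_0]$ has mass $1+o(1)$ and first moment $o(1/n)$. By (11) on $\mathbb R^d$, it follows that $f=1+O(|a|^2)$. Jensen's inequality in $z$ now gives

$$\int_E\chi_E\phi\,q[I_E]\le(1+C/n)\int\chi\phi f\,q[I_0]\le\int\chi\phi\,q[I_0]+C\mathcal R .$$

Step 1 yields the first inequality of the lemma. For the second, bound $\phi(x)$ by the average of $\phi(\Psi(x,z))$ over $|z|\le n^{-1/2}$. On this set $\varepsilon(\Psi)$ is comparable to $\varepsilon(x)$, and $nI_1(\Psi)\le nI_E(x)+A/2$ by (13). A change of variables finishes the proof. ∎

### A.5 The Exchange Rate (Section 3)

**Proof of Theorem 2.** Clearly (ii) implies (iii). Under (iii), testing with $e^{n\langle\lambda,\cdot\rangle}$ gives

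$$J_X(\lambda)\le\frac{m_n}nJ_Y\Big(\frac{\tau_nn}{m_n}\lambda\Big).$$

Passing to the limit gives (2), and hence (i).

Assume (i). By (2), $\langle u,Y\rangle=0$ almost surely implies $\langle u,X\rangle=0$ almost surely. We may therefore restrict to the span of the support of $Y$, on which $Y$ has invertible covariance. Let $E$ be the span of the support of $X$. The case $E=\{0\}$ is Jensen's inequality, so assume $e=\dim E\ge1$.

Take $n$ large and $m=\lfloor\rho n\rfloor$. We apply the lemmas to $X$ in $E$ with sample size $n$, and to $Y$ with sample size $m$. Since $m$ and $n$ are comparable, exchanging them in $\varepsilon$ or $\phi_K$ only changes constants. Write $\mathcal E$, $\pi_Y$ and $q_Y$ for the objects associated with $Y$ and $m$.

Apply Lemma A.6 with $I_E=I_X|_E$ and $I_1=\rho I_Y$. On $U$ we have $q[I_1]=q_Y(1+O(\varepsilon^2))$, and $\pi[I_1]$ is comparable to $\pi_Y$. Lemma A.5 for $X$, Lemma A.6, and Lemma A.5 for $Y$ give, in turn,

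$$\begin{aligned}\mathbb E(\chi_E\phi)(\bar X_n)&\le\int_E\chi_E\phi\,q[I_E]+C\mathcal R\\&\le\int\chi\phi\,q_Y+C\mathcal R\\&\le\mathbb E\phi(\bar Y_m)+C\mathcal R .\end{aligned}\tag{14}$$

By Lemma A.3(c), $\mathcal R\le C\mathcal E(\phi)$.

Choose $\delta>0$ such that $\chi_E=1$ on $\{|x|\le\delta\}$. Using Lemma A.3(a), the inequality $nI_X\ge mI_Y$, Lemma A.4 and Lemma A.3(b), we get

$$\begin{aligned}\mathbb E[\phi(\bar X_n);|\bar X_n|\ge\delta]&\le C\int_{E\cap\{|b|\ge\delta/2\}}\phi_K\,n^{e/2}e^{-nI_X}\\&\le C\int_{|a|\ge\delta/8}\phi_{K'}\,\pi_Y\ \le\ C\mathcal E(\phi_{K''}).\end{aligned}\tag{15}$$

Add (14) and (15), use $\phi\le\phi_{K''}$, and apply Lemma A.1(c) to $\phi_{K''}$. This gives

$$\mathbb E\phi(\bar X_n)\le\mathbb E\phi_{K''}(\bar Y_m)+C\mathcal E(\phi_{K''})\le\mathbb E\phi\big((1+C'/n)\bar Y_m\big).$$

Since $S^Y_m\preceq S^Y_{m+1}$, replacing $m$ by $\lceil\rho n\rceil$ costs another dilation $1+O(1/n)$. The finitely many remaining values of $n$ follow from Lemma A.1(a), with $W=\bar Y_{\lceil\rho n\rceil}$, after increasing the constant. ∎

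**Proof of Corollary 3.** If $J_X\le J_Y$, Theorem 2 and Lemma A.1(b) give $S_n^X\preceq(1+C/n)S_n^Y\preceq S^Y_{n+k}$. Conversely, exponential tests give $nJ_X\le(n+k)J_Y$ for every $n$. ∎

**Proof of Proposition 4.** Let $X$ be a uniform sign, and let $Y$ be the sum of two independent uniform signs divided by $\sqrt2$. Both are symmetric, and $\mathbb EY^{2j}\ge1=\mathbb EX^{2j}$ for all $j$. Hence $J_X\le J_Y$.

By Stirling's formula, a sum of $j$ signs has expected absolute value $\sqrt{2j/\pi}\,\big(1\pm\frac1{4j}+O(j^{-2})\big)$, with the plus sign for odd $j$ and the minus sign for even $j$. For odd $n$, therefore,

$$\frac{\mathbb E|\bar X_n|}{\mathbb E|\bar Y_n|}=1+\frac3{8n}+O(n^{-2}).$$

For the second claim, let $Y=\pm p^{-1/2}$ with probability $p/2$ each, and $Y=0$ otherwise. Again $J_X\le J_Y$. But $X\preceq S^Y_{1+k}$ forces $1\le(1+k)\sqrt p$, and $p$ can be arbitrarily small. ∎

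**Proof of Corollary 5.** Theorem 2 and Strassen's theorem couple the gap vectors so that $\bar X_n=(1+C/n)\mathbb E[\bar Y_m\mid\bar X_n]$. Given this pair, draw $D$ from its conditional law given $\bar X_n$. Independently draw $D'$ from its conditional law given $\bar Y_m$. This gives the first identity.

The algorithm $\mathcal A'$ samples $D$ given $D'$ and runs $\mathcal A$ on it. Conditioning on $D$ and on the internal randomness of $\mathcal A$ gives the second identity. ∎

### A.6 $\beta$-Smoothness (Section 4)

**Proof of Theorem 6.** Assume $I_X\ge\rho I_Y$ on $(0,\beta]$, and let $\phi=(\cdot-t)_+$ with $t\in[0,\beta]$. We check (14) and (15), with constants independent of $t$.

For (14), take $U\subset(-\beta,\beta)$. In Step 1 of Lemma A.6, denote the interpolation parameter by $u$, and use $r=0$ and $B_u=F/(I_u')^2$. This function is smooth, because $F(0)=F'(0)=0$. Identity (12) and the bound on $h_u$ do not depend on the sign of $B_u$. On $U\cap[0,\infty)$ we have $B_u\ge0$ and $I_u\ge I_1$. Both $\phi$ and $\phi''$ are supported in $[0,\infty)$, so the rest of that step applies.

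For (15), only the middle inequality needs a new argument. Put $\tau=1+K/n$ and $b_0=\max(\delta/2,t/\tau)\le\beta$. We may assume $I_X(b_0)<\infty$, since otherwise the integral vanishes. Convexity gives $I_X(b)\ge I_X(b_0)+c(b-b_0)$ for $b\ge b_0$. Hence

$$\int_{b\ge\delta/2}\phi_K\,e^{-nI_X}\le\frac Cn\Big(\tau b_0-t+\frac1n\Big)e^{-nI_X(b_0)}.$$

On $[b_0-1/n,b_0]$ we have $mI_Y\le nI_X(b_0)$. We also have $\phi_{K'}\ge\tau b_0-t+1/n$ there when $K'$ is large. The right side is therefore at most $C\int_{b\ge\delta/8}\phi_{K'}e^{-mI_Y}$. The proof now ends as for Theorem 2.

Conversely, take $t\in(0,\beta]$ below the essential supremum of $X$. By Cramér's theorem, $\mathbb E(\bar X_n-t)_+=e^{-nI_X(t)+o(n)}$. By (1), the right side of the assumed inequality is at most $C\exp\{-\rho nI_Y(t/(1+C/n))\}$. Rate functions are left-continuous on $(0,\infty)$, so $I_X(t)\ge\rho I_Y(t)$. Left-continuity extends this to the essential supremum of $X$, beyond which $I_X=\infty$. ∎

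### A.7 Data Augmentation (Section 5)

**Proof of Corollary 7.** The inequality $I_X\ge\rho I_Y$ holds for every finite $\rho\le\rho^\star$. Take the conditional law of $D'$ given $D_0$ in Corollary 5. Conversely, such maps give condition (iii) of Theorem 2 by Jensen's inequality, and hence $\rho\le\rho^\star$. ∎

**Proof of Proposition 8.** Linear combinations of bounded losses range over all bounded functions $f$, and $\nu_0(Tf)=\nu_T(f)$. By (2), $\rho^\star\ge\rho$ holds for every finite class exactly when

$$\ln\nu_0\big(e^{\rho Tf}\big)\le\rho\ln\nu_T(e^f)\qquad\text{for all bounded }f.$$

By the Gibbs variational formula, the left side equals $\sup_Q\{\rho\,(QT)(f)-\mathrm{KL}(Q\|\nu_0)\}$. Rearrange and take the supremum over $f$, using the Donsker–Varadhan formula. The condition becomes $\rho\,\mathrm{KL}(QT\|\nu_T)\le\mathrm{KL}(Q\|\nu_0)$ for all $Q$, which is $\rho\le1/\eta$. ∎
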